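# An optimal error estimate for the inertial hybrid algorithm among stable selection methods for variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a monotone Lipschitz variational inequality with solution set $S\neq\emptyset$, the inertial hybrid algorithm with bounded inertia converges to the solution $x^*$ nearest to the starting point $x_1$, and
$$\|x_n-x^*\|^2\le \operatorname{dist}(x_1,S)\operatorname{dist}(x_n,S).$$
We compare it with strongly convergent methods whose limit depends only on $S$ and which are stable, meaning that late iterates close to $S$ are uniformly close to the limit. No such method improves the exponent or the constant in this estimate, even asymptotically. We prove this for methods that depend continuously on the operator, in dimension at least three, and for deterministic methods with finitely many evaluations per step, in dimension at least four. In the continuous case, matching the constant forces the limit to be the nearest solution. We also determine the possible limits of continuous stable methods in any dimension. They solve a second, uniformly pseudomonotone variational inequality over $S$, and an inertial hybrid algorithm reaches each of them. In the plane, the constant can be improved on a range of starting distances.

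**MSC:** 47J20; 47J25; 65K15; 52A05

**Keywords:** Variational inequality; Inertial hybrid algorithm; Strong convergence; Error estimate; Selection rule; Lower bound

## 1 Introduction

Variational inequalities, which go back to Stampacchia [1], give a common form to many problems of optimization and mechanics. Given a nonempty closed convex subset $C$ of a real Hilbert space $H$ and a monotone Lipschitz mapping $F:H\to H$, one looks for $x^*\in C$ with

$$\langle Fx^*,x-x^*\rangle\ge0,\quad\forall x\in C. \tag{1.1}$$

We write $S=VI(C,F)$ for the solution set and assume that it is nonempty.

In 1976, Korpelevich [2] solved (1.1) by the extragradient method. In 1997, He [3] introduced the projection and contraction step, which takes a point $w_n$ to

$$\begin{cases}y_n=P_C(w_n-\lambda_nFw_n),\\ d_n=w_n-y_n-\lambda_n(Fw_n-Fy_n),\\ z_n=w_n-\gamma\beta_nd_n.\end{cases} \tag{1.2}$$

Here $\beta_n=\langle w_n-y_n,d_n\rangle/\|d_n\|^2$, with $\beta_n=0$ if $d_n=0$. Dong et al. [4] added inertia and proved weak convergence.

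In 2020, Tian and Jiang [5] combined (1.2) and inertia with the hybrid technique of Haugazeau [6] (see also [7, 8]). Their algorithm converges in norm, and its limit is specified in advance as $P_Sx_1$. Viscosity methods [9], hybrid steepest descent [10] and recent inertial Tikhonov methods [11] also specify their limits in terms of $S$.

Such theorems leave a question open. A computation is stopped when $x_n$ is nearly a solution. How close is it then to the particular solution that was promised? For the algorithm of [5], an elementary argument gives

$$\|x_n-x^*\|^2\le\operatorname{dist}(x_1,S)\operatorname{dist}(x_n,S). \tag{1.3}$$

This allows half of the correct digits to be lost. One may hope to avoid the loss by changing the iteration, or by promising a different solution.

Earlier results do not settle this. The metric projection depends on the set with Hölder exponent $1/2$ [12], but that is a fact about one selection. In finite dimensions there are Lipschitz selections of compact convex sets, such as the Steiner point [13]. Pang [14] obtained square-root estimates and convergence rates for Haugazeau's algorithm, with lower bounds for a model that generalizes it. Zhang et al. [15] proved complexity lower bounds for simple bilevel optimization, where the selection criterion is prescribed. To our knowledge, the best estimate of the form (1.3) has not been determined when both the iteration and the selection are free.

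We consider strongly convergent methods whose limit depends only on $S$. We assume that they are *stable*, which holds whenever they admit any uniform estimate of the type (1.3), however weak. We prove three results.

1. For every $\varepsilon>0$, each such method has a single problem on which
$$\limsup_{n\to\infty}\frac{\|x_n-x^*\|^2}{\operatorname{dist}(x_n,S)}\ge(1-\varepsilon)\operatorname{dist}(x_1,S),$$
and $\operatorname{dist}(x_1,S)$ can be placed near any given positive number. This holds for continuous methods if $\dim H\ge3$, and for deterministic black-box methods if $\dim H\ge4$ (Theorem 3.6).
2. If $\dim H\ge3$ and a continuous stable method satisfies (1.3) asymptotically on every problem, then its limit is always $P_Sx_1$ (Theorem 3.7).
3. The limit of every continuous stable method solves a variational inequality over $S$ for a fixed uniformly pseudomonotone set-valued mapping. An inertial hybrid algorithm reaches the same limit (Theorem 3.4). Thus the kind of limit found in [9, 10] is the only kind such a method can have.

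These results compare the error with $\operatorname{dist}(x_n,S)$. They do not bound the number of iterations.

The proofs borrow three ideas. The test problems are built in the spirit of resisting oracles [16]. Stability turns out to imply Nash's independence of irrelevant alternatives [17], whose relation to revealed preference is studied in [18]; for the link between revealed preference and pseudomonotonicity, see [19]. Finally, we use an invariance argument of Nagumo's type [20].

## 2 Preliminaries

We fix $L>0$ and $x_0,x_1\in H$. Let $\mathcal K$ be the family of nonempty closed convex subsets of $H$. For a finite-dimensional affine subspace $E$, let $\mathcal K_c(E)$ be the family of its nonempty compact convex subsets. Standard facts on projections and proximity operators are in [21].

In (1.2) we always take $\gamma\in(0,2)$ and $0<a\le\lambda_n\le b<1/L$.

**Definition 2.1** A *problem* is a pair $(C,F)$ with $C\in\mathcal K$, $F$ monotone and $L$-Lipschitz, and $S=VI(C,F)\ne\emptyset$. A *rule* assigns to each $S\in\mathcal K$ a point $s(S)\in S$. A *method with limit rule $s$* assigns to every problem a sequence $\{x_n\}$ that starts at $x_1$ and converges in norm to $x^*=s(S)$.

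**Definition 2.2** Such a method is

(i) *continuous* if $x_n(C,F_k)\to x_n(C,F)$ for every $n$, whenever these pairs are problems and $F_k\to F$ uniformly on bounded sets;

(ii) *black-box* if a deterministic procedure that knows $C$ computes each $x_n$ from the exact values of $F$ at finitely many adaptively chosen points;

(iii) *stable* if for all $R,\varepsilon>0$ there are $\delta>0$ and $N$ such that, for every problem with $\operatorname{dist}(x_1,S)\le R$ and every $n\ge N$,
$$\operatorname{dist}(x_n,S)<\delta\quad\Longrightarrow\quad\|x_n-x^*\|\le\varepsilon .$$

A continuous method may use resolvents or other global information about $F$. A black-box method may use discontinuous tests, such as backtracking. Memory is unrestricted in both cases.

The *error constant* of a method on a problem is

$$\Lambda=\limsup_{n\to\infty}\frac{\|x_n-x^*\|^2}{\operatorname{dist}(x_n,S)},$$

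where $0/0=0$ and $c/0=\infty$ for $c>0$.

**Definition 2.3** Let $\mathcal F$ be $\mathcal K$ or $\mathcal K_c(E)$. A rule $s$ is *consistent on $\mathcal F$* if for all $R,\varepsilon>0$ there is $\delta>0$ such that, whenever $S\subset T$ belong to $\mathcal F$ and $\operatorname{dist}(x_1,S)\le R$,
$$\operatorname{dist}(s(T),S)<\delta\quad\Longrightarrow\quad\|s(T)-s(S)\|\le\varepsilon .$$
When $\mathcal F=\mathcal K$, we put $E=H$.

**Definition 2.4** A mapping $G:H\to2^H$ is *uniformly pseudomonotone on bounded sets* if for every bounded set $B$ and every $\varepsilon>0$ there is $\delta>0$ such that
$$\langle g,y-x\rangle\ge0\quad\Longrightarrow\quad\langle h,y-x\rangle\ge\delta$$
for all $x,y\in B$ with $\|x-y\|>\varepsilon$ and all $g\in Gx$, $h\in Gy$. We write $x\in VI(S,G)$ if $x\in S$ and some $g\in Gx$ satisfies $\langle g,u-x\rangle\ge0$ for all $u\in S$.

**Lemma 2.5** ([3]; [5, (3.2), (3.3), (3.8)]) *For every problem, the step (1.2) satisfies $\|z_n-u\|\le\|w_n-u\|$ for all $u\in S$. Moreover, $d_n=0$ if and only if $y_n=w_n$, and*
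$$\gamma\,\frac{1-bL}{1+bL}\,\|w_n-y_n\|\le\|z_n-w_n\|\le\gamma\|w_n-y_n\|.$$

## 3 Main results

### 3.1 The estimate for the inertial hybrid algorithm

**Algorithm 1** ([5]) Let $\{\alpha_n\}$ be bounded. For $n\ge1$, compute

$$\begin{cases}w_n=x_n+\alpha_n(x_n-x_{n-1}),\quad z_n\text{ by (1.2)},\\ C_n=\{u:\|z_n-u\|\le\|w_n-u\|\},\\ Q_n=\{u:\langle u-x_n,x_1-x_n\rangle\le0\},\\ x_{n+1}=P_{C_n\cap Q_n}x_1.\end{cases}$$

The proof of [5, Theorem 3.2] shows that $S\subset Q_n$ and $x_n\to P_Sx_1$. It uses the boundedness of $\{\alpha_n\}$ and the squared denominator in $\beta_n$, so we have stated both. We do not stop when $y_n=w_n$, since then $x_{n+1}=x_n$ need not be a solution. By Lemma 2.5, that proof covers such steps as well.

**Theorem 3.1** *Algorithm 1 satisfies (1.3) for every problem and every $n$. In particular, it is a stable black-box method with $\Lambda\le\operatorname{dist}(x_1,S)$.*

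*Proof* Let $u=P_Sx_n$. Using first $x^*\in Q_n$ and then $x^*=P_Sx_1$, we get
$$\|x^*-x_n\|^2\le\langle x^*-x_1,x^*-x_n\rangle\le\langle x^*-x_1,u-x_n\rangle\le\|x^*-x_1\|\,\|u-x_n\|.\qquad\square$$

This computation is of a standard kind, and it also applies to Tikhonov regularization. The new results are the converses below.

### 3.2 Test problems

A method can be made to visit, on one problem, the points that it would select from a whole decreasing sequence of sets.

**Lemma 3.2** *Let a method have limit rule $s$, and let $\eta>0$. Assume that*

(a) *the method is continuous, or*

(b) *the method is black-box and $\dim H\ge4$.*

*In case (a) the following holds with $\mathcal F=\mathcal K$. In case (b) it holds with $\mathcal F=\mathcal K_c(E)$, for some three-dimensional affine subspace $E$ with $\operatorname{dist}(x_1,E)<\eta$.*

*Let $S_1\supset S_2\supset\cdots$ belong to $\mathcal F$, with $S=\bigcap_kS_k\ne\emptyset$. Let $\varepsilon_k>0$ and $N\in\mathbb N$. Then there are a problem $(H,\nabla f)$, with $f$ convex and with solution set $S$, and indices $N\le n_1<n_2<\cdots$, such that*
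$$\|x_{n_k}-s(S_k)\|<\varepsilon_k,\quad\forall k. \tag{3.1}$$

*If the method is also stable, then $s$ is consistent on $\mathcal F$.*

*Proof* The argument has five steps.

*Step 1.* We treat case (a).

Fix $u\in S$. We choose $c_j\in(0,2^{-j}]$ inductively and put
$$F_k=L\sum_{j\le k}c_j(I-P_{S_j}).$$
This is the gradient of $\frac L2\sum_{j\le k}c_j\operatorname{dist}(\cdot,S_j)^2$, so $(H,F_k)$ is a problem with solution set $S_k$. Choose $n_k\ge N$, larger than the earlier indices, with $\|x_{n_k}(H,F_k)-s(S_k)\|<\varepsilon_k$.

By continuity, there is $b_k>0$ such that this inequality persists for every problem $(H,F)$ satisfying $\|Fx-F_kx\|\le Lb_k\|x-u\|$ for all $x$. Require $c_j\le2^{-j}b_k$ for all $j>k$. Since $\|x-P_{S_j}x\|\le\|x-u\|$, the mapping $F=L\sum_jc_j(I-P_{S_j})$ satisfies (3.1). It is the gradient of a convex function whose set of minimizers is $S$.

*Step 2.* We construct the problems for case (b).

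Translate so that $x_1=0$. Choose a three-dimensional subspace $E_0$ and a unit vector $e\perp E_0$. Let $\mathcal B$ be the countable family of polytopes in $E_0$ whose vertices are rational in a fixed basis.

By *data* we mean a decreasing sequence $\{B_k\}$ in $\mathcal B$ together with a number $t\in[0,1]$. Put $t_k=2^{-k}\lfloor2^kt\rfloor$ and
$$h_k(x)=2^{-k}\bigl(\operatorname{dist}(x,B_k+t_ke)-2^{1-k}\bigr),\qquad h=\sup_{k\ge1}h_k,\qquad Z=te+\bigcap_kB_k .$$
For a constant $c$ depending only on $B_1$,
$$|h_k(x)|\le2^{-k}(\|x\|+c). \tag{3.2}$$
Thus $h$ is convex, Lipschitz and nonnegative. If $x\notin Z$, then $\operatorname{dist}(x,B_k+t_ke)\to\operatorname{dist}(x,Z)>0$, so $h(x)>0$. If $x\in Z$, then for all $y$,
$$h_k(y)\le2^{-k}\bigl(\|y-x\|-2^{-k}\bigr)\le\tfrac14\|y-x\|^2 .$$
Hence $Z=\arg\min h$ and $\partial h=\{0\}$ on $Z$.

Let $F=L(I-\operatorname{prox}_h)$. It is the gradient of $L$ times the Moreau envelope of $h$, it is $L$-Lipschitz, and its zero set is $Z$.

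Suppose that $p\notin Z$, and let $q=\operatorname{prox}_hp$. Since $p-q\in\partial h(q)$, we have $q\notin Z$, so $h(q)>0$. By (3.2), there is $m$ such that $h=\max_{k\le m}h_k$ near $q$, for all data with the same $(B_k,t_k)_{k\le m}$. Therefore:

$(*)$ If $p\notin Z$, then for some $m$ the value $Fp$ is the same for all data that share $(B_k,t_k)_{k\le m}$.

*Step 3.* We choose $t$ so that the method never evaluates $F$ at a solution.

The *truncation* of the data at $m$ replaces $B_k$ by $B_m$ for $k>m$, and $t$ by $t_m$. It preserves $(B_k,t_k)_{k\le m}$. There are countably many truncated data, and they lead to countably many evaluation points $p$. Fix $t\in(0,\min\{1,\eta\})$ different from all the corresponding numbers $\langle p,e\rangle$, and put $E=E_0+te$.

Take this $t$ and any decreasing sequence $\{B_k\}$. Suppose that some evaluation point lies in $Z$, and let $p$ be the first one. Applying $(*)$ to the earlier points shows that $p$ is also an evaluation point for a truncation. But $\langle p,e\rangle=t$, a contradiction.

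Consequently, by $(*)$, each $x_n$ is unchanged when $\{B_k\}$ is modified beyond a sufficiently large index.

*Step 4.* We prove (3.1) in case (b).

First let $S_k=P_k+te$ with $P_k\in\mathcal B$. Run the method on the sequence $(P_1,P_1,\dots)$ and choose $n_1\ge N$ satisfying (3.1). Keep enough terms to fix $x_{n_1}$, continue with $P_2,P_2,\dots$, and choose $n_2$. Proceed in this way, keeping at least one copy of each $P_k$. The resulting data give (3.1). Taking $\varepsilon_k\to0$, we also obtain
$$s(P_k+te)\to s\Bigl(te+\bigcap_kP_k\Bigr). \tag{3.3}$$

Now let the sets $S_k\in\mathcal K_c(E)$ be general. Each $S_k-te$ is a decreasing intersection of members of $\mathcal B$ that contain it in their interiors relative to $E_0$. By (3.3), we can successively choose such members $P_k\subset P_{k-1}$ so that $P_k+te$ lies within $1/k$ of $S_k$ and
$$\|s(P_k+te)-s(S_k)\|<\varepsilon_k/2 .$$
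Then $\bigcap_k(P_k+te)=S$, and the first part applies with $\varepsilon_k/2$.

*Step 5.* We prove consistency.

Given $R,\varepsilon$, take $\delta,N$ from Definition 2.2(iii). Let $S\subset T$ belong to $\mathcal F$, with $\operatorname{dist}(x_1,S)\le R$ and $\operatorname{dist}(s(T),S)<\delta$. Apply (3.1) to the sequence $T,S,S,\dots$. For small $\varepsilon_1$ we have $\operatorname{dist}(x_{n_1},S)<\delta$, and hence $\|s(T)-s(S)\|\le\varepsilon+\varepsilon_1$. Let $\varepsilon_1\to0$. $\square$

### 3.3 The limits of stable methods

**Lemma 3.3** *Let $s$ be consistent on $\mathcal F$, and let $S\subset T$ belong to $\mathcal F$.*

(i) *If $s(T)\in S$, then $s(S)=s(T)$.*

(ii) *On the members of $\mathcal F$ that meet a given ball, $s$ is uniformly continuous for the Hausdorff distance.*

(iii) *If $S$ and $T$ coincide near $s(S)$, then $s(T)=s(S)$.*

(iv) *For $x\in E$, the set*
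$$W(x)=\{y\in E:s([x,y])\ne x\}$$
*is convex, is open in $E$, and does not contain $x$. It is invariant under positive dilations about $x$.*

*Proof* Part (i) is immediate. For (ii), compare each of two nearby sets with the closed convex hull of their union.

For (iii), let $x=s(S)$ and $y=s(T)$, and suppose that $y\ne x$. Put $I_t=[x,x+t(y-x)]$ and
$$U=\{t\in(0,1]:s(I_t)=x\}.$$
By (i), $U$ contains all small $t$. By (ii), it is closed in $(0,1]$. If $t\in U$ and $t'$ is near $t$, then $s(I_{t'})\in I_{t/2}$ by (ii), so $s(I_{t'})=s(I_{t/2})=x$ by (i). Thus $U$ is also open, and $1\in U$. But (i) gives $s(I_1)=y$, a contradiction.

In (iv), openness follows from (ii), and dilation invariance from (i) and (iii). To prove convexity, suppose that $y,z\in W(x)$ and that some $m\in[y,z]$ is not in $W(x)$. Put
$$T_1=\operatorname{conv}\{x,y,m\},\qquad T_2=\operatorname{conv}\{x,m,z\}.$$
Then $T_0=T_1\cup T_2=\operatorname{conv}\{x,y,z\}$ and $T_1\cap T_2=[x,m]$.

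If $s(T_1)\in[x,m]$, then (i) gives $s(T_1)=s([x,m])=x$. This implies $s([x,y])=x$, which is false. Hence $s(T_1)\notin T_2$, and (iii) gives $s(T_0)=s(T_1)\notin T_2$. By symmetry, $s(T_0)\notin T_1$. This contradicts $s(T_0)\in T_0$. $\square$

The next algorithm keeps its earlier half-spaces, as in the shrinking projection method [22]. It uses $s$ only on polyhedral sets.

**Algorithm 2** Let $s$ be a rule, let $\{\alpha_n\}$ be bounded, and let $0<\tau_n\to0$. Put $C_0=H$. For $n\ge1$, compute

$$\begin{cases}w_n=x_n+\alpha_n(x_n-x_{n-1}),\quad z_n\text{ by (1.2)},\\ C_n=\{u\in C_{n-1}:\|z_n-u\|^2\le\|w_n-u\|^2+\tau_n\},\\ x_{n+1}=s(C_n).\end{cases}$$

**Theorem 3.4** *For a rule $s$ on a real Hilbert space, the following are equivalent.*

(i) *Some continuous stable method has limit rule $s$.*

(ii) *The rule $s$ is consistent on $\mathcal K$.*

(iii) *The rule $s$ is bounded on the sets that meet any given ball, and $VI(S,G)=\{s(S)\}$ for all $S\in\mathcal K$, for some $G:H\to2^H$ that takes values in the closed unit ball and is uniformly pseudomonotone on bounded sets.*

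(iv) *Algorithm 2 is a continuous stable method with limit rule $s$.*

*Proof* Clearly (iv) implies (i), and (i) implies (ii) by Lemma 3.2.

*Step 1.* We show that (ii) implies (iii).

Put $o=s(H)$. By Lemma 3.3(i), $s(S)=o$ whenever $o\in S$.

Let $\operatorname{dist}(x_1,S)\le R$, and take $\delta$ from Definition 2.3 with $\varepsilon=1$. The points selected from consecutive sets $\{u:\operatorname{dist}(u,S)\le k\delta/2\}$, $k=0,1,\dots$, differ by at most $1$. These sets contain $o$ once $k\delta/2\ge R+\|o-x_1\|$. This proves boundedness.

Write $M(x,g)=\{u:\langle g,u-x\rangle\ge0\}$. Define $Go=\{0\}$ and
$$Gx=\{g:\|g\|=1,\ s(M(x,g))=x\},\quad x\ne o. \tag{3.4}$$
If $x\in VI(S,G)$, then $x=s(S)$ by Lemma 3.3(i).

Conversely, let $x=s(S)$. The case $x=o$ is trivial. Otherwise the open convex set $W(x)$ contains $o$, is disjoint from $S$, and has $x$ in its closure. Separation gives a unit vector $g$ with
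$$S\subset M(x,g),\qquad W(x)\cap M(x,g)=\emptyset .$$
Let $y=s(M(x,g))$. Then $s([x,y])=y$ by Lemma 3.3(i), while $s([x,y])=x$ because $y\notin W(x)$. Hence $g\in Gx$ and $x\in VI(S,G)$.

Finally, let $g\in Gx$, $h\in Gy$ and $\langle g,y-x\rangle\ge0$. Let $u$ be the projection of $x$ onto $M(y,h)$. Then
$$s([x,y])=x,\qquad s([u,y])=y,\qquad\|u-x\|=\max\{0,\langle h,y-x\rangle\}.$$
The Hausdorff distance between the two segments is at most $\|u-x\|$. Lemma 3.3(ii) now gives uniform pseudomonotonicity on bounded sets.

*Step 2.* We show that (iii) implies (ii).

Let $S\subset T$ and $\operatorname{dist}(x_1,S)\le R$. The points $x=s(T)$ and $y=s(S)$ lie in a bounded set that depends only on $R$. Let $g\in Gx$ and $h\in Gy$ be the vectors in their variational inequalities. Then
$$\langle g,y-x\rangle\ge0,\qquad\langle h,y-x\rangle\le\langle h,P_Sx-x\rangle\le\operatorname{dist}(x,S).$$
Consistency follows from Definition 2.4.

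*Step 3.* Assuming (ii) and (iii), we show that Algorithm 2 converges to $s(S)$ and is stable.

By Lemma 2.5, $S\subset C_\infty:=\bigcap_nC_n$. Hence $\{x_n\}$ is well defined and bounded, and its weak cluster points lie in $C_\infty$. Put $\bar x=s(C_\infty)$, and let $h\in G\bar x$ and $g_n\in Gx_{n+1}$ be the vectors in the corresponding variational inequalities. We have
$$\langle g_n,\bar x-x_{n+1}\rangle\ge0,\qquad\limsup_{n\to\infty}\langle h,\bar x-x_{n+1}\rangle\le0 .$$
Uniform pseudomonotonicity gives $x_n\to\bar x$, so $w_n\to\bar x$.

Since $\bar x\in C_n$ and $\tau_n\to0$, we get $z_n\to\bar x$. Lemma 2.5 then gives $y_n\to\bar x$. Thus $\bar x=P_C(\bar x-\lambda F\bar x)$ for a cluster point $\lambda>0$ of $\{\lambda_n\}$, and so $\bar x\in S$. By Lemma 3.3(i), $\bar x=s(S)$. Stability follows from consistency applied to $S\subset C_n$.

*Step 4.* We show that Algorithm 2 is continuous.

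Let $F_k\to F$ as in Definition 2.2(i), and suppose that the iterates up to index $n$ converge as $k\to\infty$. Then $w_i,y_i,d_i$ converge for $i\le n$. So does $z_i$, by (1.2) if the limit of $d_i$ is nonzero and by Lemma 2.5 otherwise. Hence the affine functions defining $C_n^k$ converge uniformly on bounded sets to those defining $C_n$.

Fix $u\in VI(C,F)$. Since $\tau_i>0$, it satisfies all these constraints with a uniform positive margin for large $k$. By (iii), one closed ball $B$ contains $u$, $s(C_n)$, and $s(C_n^k)$ for large $k$.

Fix $t\in(0,1)$. For large $k$, the mapping $y\mapsto(1-t)y+tu$ sends each of $C_n^k\cap B$ and $C_n\cap B$ into the other. These sets therefore converge in the Hausdorff distance. Lemma 3.3(i) and (ii) give $s(C_n^k)\to s(C_n)$, which completes the induction. $\square$

### 3.4 Optimality and rigidity

Consider a stable method satisfying (a) or (b) of Lemma 3.2, with the corresponding $\mathcal F$ and $E$. Take a plane $\Pi\subset E$ with orthonormal coordinates, and fix $l>0$. Put
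$$e(\theta)=(\cos\theta,\sin\theta),\qquad A(v,\theta)=[v,v+l\,e(\theta)],$$
$$\mathcal A=\{(v,\theta)\in\Pi\times\mathbb R:s(A(v,\theta))=v\}.$$
By Lemma 3.3, $\mathcal A$ is closed and does not depend on $l$.

The next lemma is the main tool. If the position and direction of a curve leave $\mathcal A$, then the radius of curvature at some point of the curve is a lower bound for an error constant.

**Lemma 3.5** *Let $q:[0,\Theta]\to\Pi$ satisfy $q'(\theta)=\rho(\theta)e(\theta)$, where $\rho$ is continuous and positive. Suppose that*
$$(q(0),0)\in\mathcal A,\qquad(q(\Theta),\Theta)\notin\mathcal A .$$
*Then for every $\eta>0$ there are $\theta\in[0,\Theta]$, a pair $(v,\varphi)$ within $\eta$ of $(q(\theta),\theta)$, and a problem $(H,\nabla f)$ with solution set $A(v,\varphi)$ on which $\Lambda\ge\rho(\theta)$.*

*Proof* Suppose that the conclusion fails for some $\eta$. Let $(v,\varphi)\in\mathcal A$ be within $\eta$ of $(q(\theta),\theta)$, and write $\rho=\rho(\theta)$ and $A=A(v,\varphi)$. For $0<\psi\le\pi/2$, consider the sectors
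$$T_\psi=\{v+t\,e(\varphi'):0\le t\le l,\ \varphi\le\varphi'\le\varphi+\psi\},$$
and put $a_\psi=s(T_\psi)$. As $\psi\downarrow0$, the sectors decrease to $A$, and $a_\psi\to v$ by Lemma 3.3(ii).

*Step 1.* We show that $\|a_\psi-v\|\le\rho\psi$ for all small $\psi$.

Otherwise there are $\psi_k\downarrow0$ with $\|a_{\psi_k}-v\|>\rho\psi_k$. Then
$$\rho\operatorname{dist}(a_{\psi_k},A)\le\rho\psi_k\|a_{\psi_k}-v\|<\|a_{\psi_k}-v\|^2 .$$
Thus $\rho\operatorname{dist}(x,A)<\|x-v\|^2$ on a neighbourhood of each $a_{\psi_k}$. Lemma 3.2 with $S_k=T_{\psi_k}$ gives a problem with solution set $A$ whose iterates visit these neighbourhoods. Their limit is $s(A)=v$, so $\Lambda\ge\rho$, contrary to our assumption.

*Step 2.* We show that, for all small $\psi>0$,
$$\bigl(v+\rho\psi\,e(\varphi+\psi),\ \varphi+\psi\bigr)\in\mathcal A. \tag{3.5}$$

For small $\psi$, the point $a_\psi$ is not on the circular arc of $T_\psi$. If it is in the relative interior of $T_\psi$, then Lemma 3.3(iii) gives $a_{\pi/2}=a_\psi\in T_\psi\setminus A$. This is impossible for small $\psi$, because the sectors decrease to $A$. If $a_\psi\in A$, then $a_\psi=v$ by Lemma 3.3(i).

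Hence $a_\psi$ lies on the edge $I=A(v,\varphi+\psi)$, and $s(I)=a_\psi$. Put $v'=v+\rho\psi\,e(\varphi+\psi)$, where $\rho\psi<l$. By Step 1, $s(I)\in[v,v']$.

Let $I'$ be the closed part of $I$ beyond $v'$. If $s(I')\ne v'$, then Lemma 3.3(iii) gives $s(I)=s(I')\notin[v,v']$, a contradiction. So $s(I')=v'$, which is (3.5).

*Step 3.* We show that the curve cannot leave $\mathcal A$.

Let $\Delta(\theta)$ be the Euclidean distance from $(q(\theta),\theta)$ to $\mathcal A$. This function is Lipschitz, and $\Delta(0)=0$. If $\theta<\Theta$ and $\Delta(\theta)<\eta$, apply (3.5) to a nearest pair $(v,\varphi)$. Since $\|e(\theta)-e(\varphi)\|\le|\theta-\varphi|\le\Delta(\theta)$, we obtain
$$\Delta(\theta+\psi)\le\bigl(1+\rho(\theta)\psi\bigr)\Delta(\theta)+o(\psi),\quad\psi\downarrow0 .$$
Gronwall's inequality gives $\Delta\equiv0$. This contradicts $(q(\Theta),\Theta)\notin\mathcal A$. $\square$

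**Theorem 3.6** *Let a stable method have a limit rule. Assume that it is continuous and $\dim H\ge3$, or that it is black-box and $\dim H\ge4$. Then for all $R>0$ and $\varepsilon\in(0,1)$ there is a problem $(H,\nabla f)$, with $f$ convex and with a segment $S$ as its solution set, such that $|\operatorname{dist}(x_1,S)-R|<\varepsilon$ and*
$$\limsup_{n\to\infty}\frac{\|x_n-x^*\|^2}{\operatorname{dist}(x_n,S)}\ge(1-\varepsilon)\operatorname{dist}(x_1,S)>0 .$$

*Proof* Let $0<\eta<R/10$. Take $E$ from Lemma 3.2, put $c=P_Ex_1$, and choose $v\in E$ with $\|v-c\|=R$.

By Lemma 3.3(iv) and separation, there is a nonzero vector $g$ parallel to $E$ such that $\langle g,y-v\rangle<0$ for all $y\in W(v)$. Any such vector will do if $W(v)$ is empty. Since $\dim E\ge3$, there is a unit vector $e_1$ parallel to $E$ and orthogonal to both $g$ and $v-c$. Thus
$$s([v,v+te_1])=v,\quad\forall t\in\mathbb R. \tag{3.6}$$

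Choose $\Pi$ and its coordinates so that $c=(0,0)$, $e_1=e(0)$ and $v=(0,-R)$. Take $l=1$ and
$$\rho(\theta)=R-\eta\cos\theta,\qquad q(\theta)=v+\int_0^\theta\rho(t)e(t)\,dt,\qquad0\le\theta\le2\pi .$$
This curve stays within $2\pi\eta$ of the circle $(R\sin\theta,-R\cos\theta)$. It ends just behind its starting point, at $q(2\pi)=v-\pi\eta e_1$.

By (3.6), $(q(0),0)\in\mathcal A$. Also by (3.6), $s([q(2\pi),v])=v$, so $(q(2\pi),2\pi)\notin\mathcal A$. Lemma 3.5 gives a problem with $\Lambda\ge R-\eta$.

Its solution segment is within Hausdorff distance $(2\pi+2)\eta$ of a tangent segment issuing from the circle. The latter has distance $R$ from $c$. Since $\|c-x_1\|<\eta$, we have $|\operatorname{dist}(x_1,S)-R|\le10\eta$. It remains to take $\eta$ small. $\square$

In particular, none of these methods satisfies $\|x_n-x^*\|=O(\operatorname{dist}(x_n,S)^\nu)$ on every problem with $\nu>1/2$, even if $\nu$ and the implied constant may depend on the problem.

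**Theorem 3.7** *Let $\dim H\ge3$, and let a continuous stable method have limit rule $s$. Suppose that, for some real $K$, $\Lambda\le K\operatorname{dist}(x_1,S)$ on every problem. Then $K\ge1$ and*
$$\|s(S)-x_1\|\le\sqrt K\operatorname{dist}(x_1,S),\quad\forall S\in\mathcal K. \tag{3.7}$$
*In particular, if $K=1$, then the method converges to $P_Sx_1$ on every problem.*

*Proof* Theorem 3.6 gives $K\ge1$. Translate so that $x_1=0$. Lemma 3.5 with small $\eta$ has the following consequence.

$(**)$ Let $q'=\rho e$ on $[0,\Theta]$, with $\rho$ continuous and $\rho(\theta)>K\operatorname{dist}(0,A(q(\theta),\theta))$ throughout. If $(q(0),0)\in\mathcal A$, then $(q(\theta),\theta)\in\mathcal A$ for all $\theta\in[0,\Theta]$.

*Step 1.* We show that $o=s(H)$ equals $0$.

Suppose not, and take a plane through $0$ with coordinates in which $o=(-\|o\|,0)$. The convex set $W(0)$ contains $o$ but not $0$, so $-o\notin W(0)$. Thus $s(A(0,0))=0$.

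Let $q(0)=0$ and $\rho(\theta)=\eta\exp(K\theta)$ on $[0,5\pi/4]$. Then $K\|q(\theta)\|\le\rho(\theta)-\eta$, so $(**)$ applies.

For small $\eta$, the function $\det(e(\theta),o-q(\theta))$ is uniformly close to $\|o\|\sin\theta$. It therefore vanishes somewhere in $[3\pi/4,5\pi/4]$, and on this interval $\langle e(\theta),o-q(\theta)\rangle>0$. At such a zero, $o=q(\theta)+te(\theta)$ with $t>0$. Since $s([q(\theta),o])=o$, this contradicts $(q(\theta),\theta)\in\mathcal A$.

*Step 2.* We prove (3.7).

Suppose that $v=s(S)$ satisfies $\|v\|^2>K\operatorname{dist}(0,S)^2$. By the construction (3.4), there is a unit vector $g$ with $S\subset M(v,g)$ and $s(M(v,g))=v$. This half-space does not contain $o=0$. Hence
$$0<p_0:=\langle g,v\rangle\le\operatorname{dist}(0,S).$$
Choose $K'>K$ with $m:=\|v\|^2-K'p_0^2>0$, and put $l=(\|v\|^2-p_0^2)^{1/2}>0$. In the plane spanned by $g$ and $v$, choose coordinates with $g=(0,-1)$ and $v=(-l,-p_0)$. Since $A(v,0)\subset M(v,g)$, we have $(v,0)\in\mathcal A$.

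Let $p$ solve
$$p''=(K'-1)p,\qquad p(0)=p_0,\qquad p'(0)=-l .$$
Then $(p')^2-(K'-1)p^2\equiv m$. So $p$ decreases to $0$ at some finite $\Theta$, and $-l\le p'\le-\sqrt m$ on $[0,\Theta]$. Put
$$n(\theta)=(\sin\theta,-\cos\theta),\qquad q=pn+p'e .$$
Then $q(0)=v$ and $q'=(p+p'')e=K'pe$. The segment $A(q(\theta),\theta)$ contains $p(\theta)n(\theta)$, and its distance from $0$ is $p(\theta)$.

Hence $(**)$ applies on $[0,\Theta']$ for every $\Theta'<\Theta$. Since $\mathcal A$ is closed, $(q(\Theta),\Theta)\in\mathcal A$. However, $A(q(\Theta),\Theta)$ contains $o=0$, while $q(\Theta)=-\sqrt m\,e(\Theta)\ne0$. This contradiction proves (3.7). $\square$

## 4 Applications

If $r_n\ge\operatorname{dist}(x_n,S)$ is known, then (1.3) gives the computable bound
$$\|x_n-P_Sx_1\|^2\le\bigl(\|x_n-x_1\|+r_n\bigr)r_n. \tag{4.1}$$
We give such $r_n$ for the two applications treated in [5], and show that the lower bounds already hold within each class. The extra assumptions used to compute $r_n$ are not claimed for the problems in the lower bounds.

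### 4.1 Constrained convex minimization problem

Let $f$ be convex with $L$-Lipschitz gradient. Then $VI(C,\nabla f)=\arg\min_Cf$, and we assume that this set $S$ is nonempty.

**Theorem 4.1** (i) *Suppose that $f(x)-\min_Cf\ge\frac\mu2\operatorname{dist}(x,S)^2$ on $C$, where $\mu>0$. Then Algorithm 1 with $F=\nabla f$ satisfies (4.1) with*
$$r_n=\|x_n-y_n\|+\frac{2\|d_n\|}{\mu\lambda_n}\to0 .$$

(ii) *Theorems 3.6 and 3.7 remain true when the method and all assumptions on it are restricted to unconstrained convex minimization problems.*

*Proof* The vector $d_n/\lambda_n$ is a subgradient at $y_n$ of the sum of $f$ and the indicator function of $C$. Hence
$$\tfrac\mu2\operatorname{dist}(y_n,S)^2\le\lambda_n^{-1}\|d_n\|\operatorname{dist}(y_n,S).$$
This gives (i), since $x_n$, $w_n$ and $y_n$ all converge to $x^*$. For (ii), the proofs of these theorems use only the problems built in Lemma 3.2. $\square$

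### 4.2 Split feasibility problem

Let $U:H\to H_2$ be a bounded linear operator into a real Hilbert space, with $\|U\|^2\le L$. Let $Q\subset H_2$ be closed and convex, and suppose that $S=C\cap U^{-1}Q\ne\emptyset$. Then $S=VI(C,F)$ for $F=U^*(I-P_Q)U$; see [5, Sect. 4.2].

**Theorem 4.2** (i) *Suppose that $\bar u\in C$ and that $Q$ contains the closed ball of radius $\mu>0$ about $U\bar u$. Put $\sigma_n=\operatorname{dist}(Uy_n,Q)$. Then Algorithm 1 satisfies (4.1) with*
$$r_n=\|x_n-y_n\|+\frac{\sigma_n}{\mu+\sigma_n}\|y_n-\bar u\|\to0 .$$

(ii) *For continuous methods, Theorems 3.6 and 3.7 remain true when the method and all assumptions on it are restricted to pairs $(C,F)$ of this form, with $H_2=\ell^2(H)$.*

*Proof* By convexity, $(\mu y_n+\sigma_n\bar u)/(\mu+\sigma_n)\in S$. Since $y_n\to x^*$, this gives (i).

For (ii), take
$$Ux=\bigl(\sqrt{Lc_j}\,x\bigr)_j,\qquad Q=\bigl\{(v_j)\in\ell^2(H):v_j\in\sqrt{Lc_j}\,S_j\text{ for all }j\bigr\}.$$
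Then $U^*(I-P_Q)U=L\sum_jc_j(I-P_{S_j})$. Allowing $c_j=0$, this covers every problem in Step 1 of Lemma 3.2. $\square$

## 5 Examples

The following examples are worked out exactly. They show that Theorem 3.7 is sharp and that two of the hypotheses of Theorem 3.6 are needed. We take $x_1=0$.

**Example 1** The factor $\sqrt K$ in (3.7) cannot be reduced.

Let $J$ be a linear isometry with $\langle Jx,x\rangle=0$ for all $x$. One exists if $\dim H$ is even or infinite; the matrix of [5, Example 2] of even order is an instance. For $K\ge1$, put
$$B=K^{-1/2}I+(1-K^{-1})^{1/2}J .$$
Then $\|Bx\|=\|x\|$ and $\langle Bx,x\rangle=K^{-1/2}\|x\|^2$. Let $v=s(S)$ be the unique point of $VI(S,B)$. From $\langle Bv,v\rangle\le\langle Bv,u\rangle$ for $u\in S$, we get $\|v\|\le\sqrt K\operatorname{dist}(0,S)$. Equality holds for $S=M(v,Bv)$.

If $S\subset T$ and $y=s(T)$, then
$$K^{-1/2}\|v-y\|^2=\langle Bv-By,v-y\rangle\le\langle Bv,v-y\rangle\le\|v\|\operatorname{dist}(y,S).$$
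So $s$ is consistent, and Algorithm 2 is a continuous stable method with $\Lambda\le K\operatorname{dist}(0,S)$. For $K=1$ no $J$ is needed, and this method satisfies (1.3).

**Example 2** Theorem 3.6 fails in the plane.

Let $H=\mathbb R^2$, and let $J$ be the rotation by $\pi/2$. Put $G0=0$ and
$$Gx=\begin{cases}x+\sqrt{\|x\|^{-2}-1}\,Jx,&0<\|x\|\le1,\\ x/\|x\|,&\|x\|\ge1.\end{cases}$$
Away from $0$, this is a continuous unit vector field with $\langle Gx,x\rangle>0$.

Consider a line $x=pn+tJn$, where $\|n\|=1$ and $p\ge0$. The function $t\mapsto\langle Gx,Jn\rangle$ has exactly one zero, at which it changes from negative to positive. The zero is $t=-\sqrt{p-p^2}$ if $p<1$, and $t=0$ otherwise. Hence, for $x\ne y$,
$$\langle Gx,y-x\rangle\ge0\quad\Longrightarrow\quad\langle Gy,y-x\rangle>0 .$$
Compactness makes this uniform on bounded sets. Indeed, a violating sequence of pairs would have a limit $x\ne y$, and the cases $x=0$ and $y=0$ are excluded by $\langle Gu,u\rangle>0$ for $u\ne0$.

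If $0\in S$ or $\operatorname{dist}(0,S)\ge1$, then $P_S0\in VI(S,G)$. Otherwise, Brouwer's theorem gives a solution on the intersection of $S$ with the closed unit disc. It cannot lie on the unit circle, where $Gx=x$, so it solves the inequality on all of $S$. These solutions are unique by the implication above. Thus Theorem 3.4(iii) holds, and Algorithm 2 is continuous and stable.

Let $0<\operatorname{dist}(0,S)<1$. Then $0<\|x^*\|<1$, and for $n\ge2$,
$$\operatorname{dist}(x_n,S)\ge\langle Gx^*,x^*-x_n\rangle\ge\langle Gx^*-Gx_n,x^*-x_n\rangle .$$
Take a subsequence with $x_n\neq x^*$ along which $(x^*-x_n)/\|x^*-x_n\|\to e$. Pseudomonotonicity gives $\langle Gx^*,e\rangle\ge0$. If this number is positive, the quotient defining $\Lambda$ tends to $0$. If it is zero, then $\|G\|\equiv1$ near $x^*$ gives
$$\langle G'(x^*)e,e\rangle=\operatorname{div}G(x^*)=2 .$$
Hence $\Lambda\le1/2$ on all these problems. The conclusion of Theorem 3.6 therefore fails for $1/2<R<1$ and small $\varepsilon$.

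**Example 3** The limit must be required to depend only on $S$.

In $\mathbb R^m$, the extragradient method [2] converges to some $\bar x\in S$, and $\|x_n-u\|$ is nonincreasing for every $u\in S$. Taking $u=P_Sx_n$ gives
$$\|x_n-\bar x\|\le2\operatorname{dist}(x_n,S).$$
This estimate is linear, but $\bar x$ depends on $F$ as well as on $S$.

## 6 Conclusion

The inertial hybrid algorithm specifies its limit in advance and satisfies the square-root estimate (1.3). No stable method whose limit depends only on the solution set has a better exponent or constant, provided that it is continuous and $\dim H\ge3$, or black-box and $\dim H\ge4$. For continuous stable methods in dimension at least three, only the nearest solution admits the optimal constant. In every dimension, the limit of a continuous stable method solves a second variational inequality, and Algorithm 2 reaches it. The last two statements are not claimed for discontinuous methods.
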